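# Random Playouts Remove the Branching Factor: Monte Carlo Tree Search in Games with Local Rules

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The Monte Carlo tree search problem of Teraoka, Hatano and Takimoto asks for an $\varepsilon$-optimal move in a game tree of depth $d$ whose leaves are scored by uniformly random playouts. With $n$ moves per position, the known guarantees are of order $n^{\Omega(d)}$. We show that the cost is governed instead by the number $\lambda$ of moves with which one move interacts directly. For fixed $d$ and $\varepsilon$, our algorithm uses $\tilde O(\lambda^d)$ playouts and $\tilde O(\lambda^d n+\lambda^{O(d^2)})$ further steps, however the final position is scored. For Hex, and for open Go positions with chains of bounded size, this is $O(\log n)$ playouts and $O(n\log n)$ further steps at every fixed depth. Both exponents are optimal: $\Omega((\lambda/2)^d)$ playouts are necessary, and time $\lambda^{o(d^2)}\mathrm{poly}(n)$ is impossible under the randomized Exponential Time Hypothesis.

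**key words:** *Monte Carlo tree search, random playouts, branching factor, fixed-parameter tractability, Go, Hex*

## 1. Introduction

Monte Carlo tree search made its name in Go and Hex, where a player typically has a hundred or more moves to choose from [2], [3]. This large branching factor was a main obstacle for classical Min-Max search. It is natural to ask whether random playouts provably overcome it.

Teraoka, Hatano and Takimoto [1] stated the underlying problem as follows. Cut the game tree at depth $d$, and score each leaf by the probability of winning when both sides continue uniformly at random. The task is to find a move whose min-max score is within $\varepsilon$ of the best. They then replaced the game by a family of unrelated Bernoulli oracles, one for each leaf.

In that oracle model the branching factor $n$ cannot be avoided. Sampling all leaves takes $\tilde O(n^d/\varepsilon^2)$ playouts, where $\tilde O$ hides logarithmic factors. Even with exact scores, $\alpha$-$\beta$ pruning examines at least $n^{\lceil d/2\rceil}$ leaves [4], and every algorithm needs $\Omega((n/2)^d)$ in the worst case (see [5], [6] and Lemma 7).

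However, the leaf scores of a real game are all averages of one outcome function. We use this fact for *$\lambda$-local* games. In these games each move interacts directly with at most $\lambda$ moves, and separated fights can be interleaved freely. The order of moves inside a fight may matter, stones may be captured, and the outcome may be any function of the whole final position. Our results, for fixed depth, precision and confidence, are as follows.

1. The problem can be solved with $\tilde O(\lambda^d)$ playouts and $\tilde O(\lambda^dn+\lambda^{O(d^2)})$ further steps (Theorem 1). The algorithm finds a set of $\tilde O(\lambda^d)$ moves such that the score of *every* leaf is determined, up to $\varepsilon/2$, by which of these moves were played at which turns.
2. Every algorithm needs $\Omega((\lambda/2)^d)$ playouts (Theorem 2).
3. The quadratic exponent in the running time is necessary under the randomized Exponential Time Hypothesis (Theorem 3).

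Locality alone does not give this saving. With an arbitrary evaluation function in place of playouts, $n^{\Omega(d)}$ evaluations are needed even for $\lambda=1$ (Remark 1).

### 1.1 Related Researches

The bound of [1] was improved by best arm identification methods [7]–[9]. Recent work treats thresholding [10], fixed budgets [11] and oracles of two fidelities [12]. The leaf means in these models are arbitrary, so the worst-case cost remains $n^{\Omega(d)}$ when only leaves can be sampled. Sparse sampling [13] removes the dependence on the number of random successors, but not on the number of actions.

Practical programs share playouts among positions through the all-moves-as-first heuristic and its descendants [14]–[16]. When all moves commute, it is easy to see why sharing saves samples: a random final position agrees with a given leaf with probability about $2^{-d}$. That observation fails when the order of moves matters, and it still leaves $n^d$ leaves to be searched. Our estimator is a version of this heuristic that respects order, with importance weights in the spirit of reusable trajectories [17].

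Peres et al. [18] showed that playouts identify optimal moves in Hex when the turn order is random. For alternating play, Bonnet et al. [19] showed that deciding a forced win in $k$ moves is fixed-parameter tractable on the ordinary Hex board, by a locality argument, and W[1]-complete on general graphs. Their question does not involve playout scores. Our algorithm applies to Hex on every graph.

We find the important moves by estimating noisy influences. This tool comes from the analysis of Boolean functions and is related to the Goldreich–Levin and Kushilevitz–Mansour algorithms [20], [21]. To our knowledge, no earlier algorithm for the problem of [1] has a running time whose exponent in $n$ is independent of $d$, even for Hex.

### 1.2 Organization of the Paper

Section 2 defines the problem and local games. Section 3 gives the algorithm and its analysis. Section 4 proves the lower bounds, and Sect. 5 discusses limitations.

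## 2. Preliminaries

### 2.1 Games

A game has a set of *cells* $[n]=\{1,\dots,n\}$, a set of positions, and a root position. A *move* is a pair $(i,c)$ of a player $i\in\{1,2\}$ and a cell $c$. At each position the rules specify, for both players, which moves are *legal* and where they lead.

A *word* is a sequence of moves, not necessarily alternating. It leads from the root to a position, with the convention that illegal moves have no effect.

To accommodate the ko rule, we allow a legal move to *ban* one cell for the next turn only. The ban is determined by the move and the position in which it is made. A move is *available* if it is legal and its cell is not banned. Bans are not part of the position, words ignore them, and none is pending at the root.

The game lasts $H\ge n$ turns. Player 1 moves at odd turns and player 2 at even turns, and a player passes only if no move is available. The *outcome* is an arbitrary function of the final position with values in $[0,1]$. We write 1 for a win of player 1 and 0 for a loss.

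### 2.2 Monte Carlo Tree Search

Fix $1\le d\le n$. The nodes of the game tree $\mathcal T$ are the possible plays of at most $d$ turns, written as sequences of cells. The score $\mu_a$ of a leaf $a=(a_1,\dots,a_d)$ is the expected outcome when all later moves are chosen uniformly among the available ones. The score of an internal node is the maximum of its children's scores at even depth, and the minimum at odd depth. Let $\mu^*$ be the score of the root.

**Definition 1** (Monte Carlo tree search problem [1]). *Given $\varepsilon,\delta\in(0,1)$, output a child $I$ of the root such that $\mu_I\ge\mu^*-\varepsilon$ with probability at least $1-\delta$.*

### 2.3 Local Games

Let $G$ be a graph on the cells with maximum degree at most $\lambda-1$, where $1\le\lambda\le n$. Two words are *separated* if no cell of one is equal or adjacent to a cell of the other.

**Definition 2** (Local game). *A game is $\lambda$-local with graph $G$ if the following hold.*

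- **(L0)** *Each player has at least $n/2$ legal moves at the root.*
- **(L1)** *All interleavings of two separated words lead to the same position.*
- **(L2)** *If the words $\sigma(i,c)$ and $\sigma'$ are separated, then $(i,c)$ is legal after $\sigma\sigma'$ if and only if it is legal after $\sigma$, and it imposes the same ban in both cases. A cell banned by a move is adjacent to the cell of that move.*

No condition is placed on the outcome. Every game without bans that satisfies (L0) is $n$-local with the complete graph.

Hex on any graph, Y, and all Maker–Breaker games are 1-local from every position. Take the empty cells as $[n]$, let $G$ have no edges, and put $H=n$. Filling the board does not change the winner in these games.

By Go we mean the game with captures, no suicide and the basic ko rule, stopped after $H$ turns and scored in any way. The usual playout rule against filling one's own eyes may be included.

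**Proposition 1.** *Suppose that (L0) holds in a Go position and that every chain has at most $s$ stones, where $s\ge1$. Then the game from this position is $\lambda$-local with $\lambda\le(4s+5)^2$.*

*Proof.* Join two points in $G$ if their grid distance is at most $2s+2$. The *zone* of a word is the set of points within grid distance $s+1$ of its cells. Separated words $\sigma,\sigma'$ have disjoint zones.

Consider a move of $\sigma$ in any interleaving. Its legality, effect and ban are determined by the points within distance 2 of it, the chains containing or touching it, and the points adjacent to those chains.

Follow such a chain outward from the move. Distinct root chains of one color are not adjacent, and $\sigma'$ places no stone in the zone of $\sigma$. Hence each stone we meet either was placed by $\sigma$ or belongs to a root chain touching a cell of $\sigma$. It therefore lies within distance $s$ of a cell of $\sigma$.

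So each word reads and changes only its own zone, which gives (L1) and (L2). □

### 2.4 Some Inequalities

**Proposition 2** (Hoeffding [22]). *The average of $m$ independent variables, each taking values in an interval of length $l$, exceeds its mean by at least $x$ with probability at most $\exp(-2mx^2/l^2)$. The same holds for the lower tail.*

Let $g$ map the subsets of a finite set $V$ to $[0,1]$, and let $X$ be a uniformly random subset. Put $\hat g(Z)=\mathbf E[g(X)(-1)^{|Z\setminus X|}]$ for $Z\subseteq V$.

**Proposition 3** (see [21]). *We have $\sum_Z\hat g(Z)^2\le1$. If $X'$ agrees with $X$ on a fixed set $Y$ and is drawn afresh outside $Y$, then*
$$\mathbf E[g(X)g(X')]=\sum_{Z\subseteq Y}\hat g(Z)^2 .$$

We also use that the uniform distributions on nonempty sets $P$ and $P'$ have total variation distance at most $|P\triangle P'|/|P|$.

### 2.5 Computation Model

The algorithm knows the rules and $G$. It learns about the outcome function only through *playouts*. A playout is one simulated sequence of $H$ turns followed by one evaluation of the outcome. Outside playouts, we count an arithmetic operation, a random draw, a test of availability or the execution of a move as one *step*.

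Our playouts follow *scripts* $y\in([n]\cup\{*\})^T$, for a length $T<H$ fixed below. The procedure Playout($y$) starts at the root. At turn $t\le T$ it plays $y_t$ if this is a legal cell for the mover, and a uniformly random legal move otherwise. After turn $T$ it plays uniformly random available moves. Bans imposed by the first $T$ moves are ignored.

Let $F(y)$ be the expected outcome of Playout($y$). Proposing a uniform cell, and replacing it by a uniform legal cell if necessary, produces a uniform legal cell. Hence, in every coordinate,
$$F(\dots,*,\dots)=\frac1n\sum_{c\in[n]}F(\dots,c,\dots).\tag{1}$$

## 3. Our Algorithm

The starting point is that a move in a local game can be postponed by a small constant fraction of $n/\lambda$ turns with little effect on the expected outcome. So the $j$th move of a leaf may be placed anywhere in a long window of turns. One playout then carries information about a fraction of all leaves that is independent of $n$. Since the outcome is bounded, this also limits the number of move combinations that can have a large effect. We find the cells in those combinations and search only near them.

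### 3.1 Description of the Algorithm

Put
$$\eta=\frac\varepsilon6,\qquad w=\left\lfloor\frac{\eta n}{140d^3\lambda}\right\rfloor .$$
If $w=0$, then $n$ is small and we use the naive method. Otherwise put
$$T=3dw,\qquad b=1+\frac nw,\qquad \tau=\frac{\eta}{2\cdot4^d},\qquad \rho=\frac{\tau^2}{2^d}.$$
Note that $T\lambda\le n/8$ and $b=O(d^3\lambda/\varepsilon)$.

For $j=1,\dots,d$, define the *window*
$$V_j=\{j+2i:(j-1)w\le i<jw\}.$$
It consists of $w$ turns of the player who moves at turn $j$. The windows are in increasing order, and their union $V$ is contained in $\{1,\dots,T\}$. For $z\in[n]^V$ and $X\subseteq V$, let $z|X$ be the script with $z_t$ at each $t\in X$ and $*$ elsewhere.

A *pattern* is a vector $a\in([n]\cup\{*\})^d$. Its support is $\mathrm{supp}(a)=\{j:a_j\ne*\}$. Its *weight* on $z\in[n]^V$ is
$$W_a(z)=\prod_{j\in\mathrm{supp}(a)}\frac nw\,\bigl|\{t\in V_j:z_t=a_j\}\bigr| .$$
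For $K\subseteq[n]$, let $\pi_K(a)$ be $a$ with all cells outside $K$ replaced by $*$. Let $K^+$ be the set of cells within distance $d-1$ of $K$ in $G$.

**Algorithm 1** KernelSearch

1. If $w=0$, sample each leaf $\lceil2\varepsilon^{-2}\ln(2n^d/\delta)\rceil$ times and return the move chosen by Min-Max search on the averages.
2. Let $K=$ FindKernel, and run EstimateScores.
3. If $|K^+|\ge n/4$, let $\mathcal T'=\mathcal T$. Otherwise generate $\mathcal T'$ from the root, keeping at each node all available moves in $K^+$ and one available move outside $K^+$.
4. Give each leaf $a$ of $\mathcal T'$ the value $\hat\nu(\pi_K(a))$, and return the move $I$ chosen by Min-Max search on $\mathcal T'$.

**Algorithm 2** FindKernel

1. Set $K=\emptyset$, $M=\lceil\tau^{-2}b^d\ln(3b^d/(\tau^4\delta))\rceil$ and $m=\lceil18\rho^{-2}\ln(6Mn/\delta)\rceil$.
2. Repeat the following round $M$ times.
   - Draw $z\in[n]^V$ uniformly.
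   - Perform $m$ independent trials. In each trial, draw independent uniform subsets $X,Y\subseteq V$, and obtain $X'$ from $X$ by drawing afresh outside $Y$. Let $o,o'$ be the outcomes of independent runs of Playout($z|X$) and Playout($z|X'$). Record $oo'$ for each $t\in Y$ and $-oo'$ for each $t\in V\setminus Y$.
   - Add $z_t$ to $K$ for every $t$ whose average record is at least $2\rho/3$.
3. Return $K$.

**Algorithm 3** EstimateScores

1. Draw $\lceil8\ln(3(n+1)^d/\delta)\rceil$ groups of $\lceil4b^d/\eta^2\rceil$ independent pairs $(z,o)$, where $z\in[n]^V$ is uniform and $o$ is the outcome of Playout($z|V$).
2. When $\hat\nu(a)$ is requested, average $oW_a(z)$ within each group and return the median of these averages.

### 3.2 Analysis

We assume $w\ge1$ until Theorem 1. By (L0) and (L2), after any word of at most $T$ moves each player has at least $n/2-T\lambda\ge n/4$ legal moves.

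**Lemma 1.** *Let $y$ be a script with a cell at turn $t$, stars at turns $t+1$ and $t+2$, and at most $d-1$ cells before turn $t$. Let $y'$ be obtained by exchanging $y_t$ and $y_{t+2}$. Then*
$$|F(y)-F(y')|\le128d\lambda/n .$$

*Proof.* Run the two playouts identically before turn $t$. Let $\omega$ be the word played, and $S$ its set of cells. For a cell $c$, let $N(c)$ consist of $c$ and the cells joined to $c$ by a path in $G$ whose interior lies in $S$. This relation between cells is symmetric.

*Independence.* Suppose that $c\notin N(c_1)\cup N(c_2)$. The component of $c$ in the subgraph induced by $S\cup\{c\}$ contains no cell equal or adjacent to $c_1$, to $c_2$, or to a cell in the rest of $S$. Split $\omega$ into its moves inside and outside this component. By (L1) and (L2), moves at $c_1,c_2$ made after $\omega$ do not affect the legality of $c$. Moreover, a move at $c$ can be shifted past them without changing the resulting position.

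*Size of $N(c)$.* Let $S_0$ be the set of cells named by $y$ before turn $t$, and let $R$ be the set of cells drawn at random before turn $t$. Then $S\subseteq S_0\cup R$. Given the past, a random move hits a specified cell with probability at most $4/n$. So $k$ specified distinct cells all lie in $R$ with probability at most $(4T/n)^k$.

Each member of $N(c)\setminus\{c\}$ is the end of a path that starts in $S_0\cup\{c\}$ and has its interior in $R$. There are at most $d(\lambda-1)^{k+1}$ candidate paths with $k$ interior cells. Since $4T\lambda/n\le1/2$,
$$\mathbf E|N(c)|\le1+d\sum_{k\ge0}(\lambda-1)^{k+1}(4T/n)^k\le2d\lambda .\tag{2}$$

*Coupling.* Now fix $\omega$, write $c=y_t$, and put
$$\alpha=\frac4n|N(c)|,\qquad \beta=\frac{16}{n^2}\sum_{e\in[n]}|N(e)| .$$
If $e$ is uniform on a set of at least $n/4$ cells, then the mean of $4|N(e)|/n$ is at most $\beta$. Let $P$ and $P'$ be the sets of legal cells after $\omega$ for the mover of turn $t$ and for the other player, respectively.

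Suppose first that $c\in P$. Draw $p\in P$ and $q\in P'$ uniformly and independently.

- Under $y$, the first move is $c$. The second is uniform on a set that differs from $P'$ only inside $N(c)$. If the second is $q$, the third is uniform on a set that differs from $P$ only inside $N(c)\cup N(q)$. We can thus make the three moves equal $(c,q,p)$, except with probability at most $2\alpha+\beta$.
- Under $y'$, we can likewise make the first two moves equal $(p,q)$, except with probability at most $\beta$.
- The probability that $p\in N(c)$, $q\in N(c)$ or $p\in N(q)$ is at most $2\alpha+\beta$.

Outside these exceptions, $c$ is still legal after $(p,q)$, and the sequences $(c,q,p)$ and $(p,q,c)$ lead to the same position.

Suppose next that $c\notin P$. Under $y$ all three moves are random. Use the same first two moves under $y'$. Unless one of them lies in $N(c)$, which has probability at most $2\alpha$, the cell $c$ is still illegal. We can then use the same third move as well.

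In both cases the positions after turn $t+2$ agree, except with probability at most $4\alpha+3\beta$. If they agree, the two playouts can be continued identically. By (2),
$$\mathbf E[4\alpha+3\beta]\le(32+96)d\lambda/n .\qquad\square$$

For a pattern $a$, choose $t_j\in V_j$ uniformly and independently. Consider the script with $a_j$ at turn $t_j$ for each $j$ and stars elsewhere. Let $\nu(a)$ be the expected value of $F$ on this script.

**Lemma 2.** *Every leaf $a$ satisfies $|\mu_a-\nu(a)|\le\eta$.*

*Proof.* The random continuation that defines $\mu_a$ differs from Playout($a,*,\dots,*$) only by the bans in turns $d+1,\dots,T+1$. Each ban removes at most one of at least $n/4$ legal moves. The expected outcomes therefore differ by at most $4T/n=12dw/n$.

Fix $t_1,\dots,t_d$. Shift $a_d$ to turn $t_d$, two turns at a time, then shift $a_{d-1}$ to turn $t_{d-1}$, and so on. This is possible because $t_j\ge j$, $t_j\equiv j\pmod 2$ and $t_1<\dots<t_d$. There are at most $d^2w$ shifts, and Lemma 1 applies to each. The total error is at most $140d^3\lambda w/n\le\eta$. Finally, average over the $t_j$. □

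The *planted distribution* of a pattern $a$ is obtained by drawing $z\in[n]^V$ uniformly and then setting $z_{t_j}=a_j$ for each $j\in\mathrm{supp}(a)$, with independent uniform $t_j\in V_j$.

**Lemma 3.** *The planted distribution has density $W_a$ with respect to the uniform distribution. For uniform $z$,*
$$\mathbf E[W_a(z)F(z|V)]=\nu(a),\qquad \mathbf E[W_a(z)^2]\le b^d .$$

*Proof.* For fixed $t_j$ the density is $\prod_j n\mathbf 1[z_{t_j}=a_j]$, and averaging over the $t_j$ gives $W_a$. The first formula then follows from (1).

The counts in the definition of $W_a$ are independent binomial variables with parameters $w$ and $1/n$. Each has second moment at most $w/n+w^2/n^2$. So each factor of $W_a$ has second moment at most $b$. □

For $J\subseteq\mathrm{supp}(a)$, let $a_J$ be the pattern that keeps the entries in $J$ and has stars elsewhere. Define
$$D(a)=\sum_{J\subseteq\mathrm{supp}(a)}(-1)^{|\mathrm{supp}(a)|-|J|}\,\nu(a_J).$$
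By inclusion and exclusion,
$$\nu(a)=\sum_{J\subseteq\mathrm{supp}(a)}D(a_J).\tag{3}$$

**Definition 3** (Heavy and exposed patterns). *A pattern $a$ is heavy if its support is nonempty and $|D(a)|\ge\eta2^{-d}$. For $z\in[n]^V$, let $g_z(X)=F(z|X)$. We say that $z$ exposes $a$ if there are turns $t_j\in V_j$, for $j\in\mathrm{supp}(a)$, such that $z_{t_j}=a_j$ and the set $Z$ of these turns satisfies $|\hat g_z(Z)|\ge\tau$.*

**Lemma 4.** *A uniform $z$ exposes any given heavy pattern with probability at least $\tau^2b^{-d}$. There are at most $\tau^{-4}b^d$ heavy patterns.*

*Proof.* Let $a$ be heavy, with support of size $k$. Draw $z$ from its planted distribution, and let $Z$ be the set of planted turns. For uniform $X$, the set $J=\{j:t_j\in X\}$ is a uniform subset of $\mathrm{supp}(a)$, independent of the $t_j$. By (1), the conditional mean of $g_z(X)$ given $J$ is $\nu(a_J)$. Therefore
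$$\bigl|\mathbf E\,\hat g_z(Z)\bigr|=2^{-k}|D(a)|\ge2\tau .$$
Since $|\hat g_z(Z)|\le1$, the planted $z$ exposes $a$ with probability at least $\tau$. For uniform $z$, Lemma 3 and the Cauchy–Schwarz inequality give
$$\tau\le\mathbf E\bigl[W_a(z)\mathbf 1[z\text{ exposes }a]\bigr]\le b^{d/2}\,\mathbf P[z\text{ exposes }a]^{1/2}.$$
This proves the first claim.

For each $z$, at most $\tau^{-2}$ sets $Z$ satisfy $|\hat g_z(Z)|\ge\tau$, by Proposition 3. Each of them accounts for at most one pattern. So the exposure probabilities of all patterns sum to at most $\tau^{-2}$, and the second claim follows. □

For $t\in V$, define the influence
$$\mathrm{Inf}_t(z)=\sum_{Z\ni t}2^{-|Z|}\hat g_z(Z)^2 .$$

**Definition 4** (Event A). *The event* A *consists of the following three conditions.*

1. *Every heavy pattern is exposed in some round of* FindKernel.
2. *In every round, the average record of every $t\in V$ is within $\rho/3$ of $\mathrm{Inf}_t(z)$.*
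3. *Every pattern $a$ satisfies $|\hat\nu(a)-\nu(a)|\le\eta$.*

**Lemma 5.** *The event* A *has probability at least $1-\delta$. On this event $|K|\le2M/\rho$, and every leaf $a$ of $\mathcal T$ satisfies*
$$|\hat\nu(\pi_K(a))-\mu_a|\le\varepsilon/2 .\tag{4}$$

*Proof.* By Lemma 4, the first condition fails with probability at most
$$\tau^{-4}b^d\exp(-M\tau^2b^{-d})\le\delta/3 .$$

By Proposition 3, $\mathbf E[oo'\mid z,Y]=\sum_{Z\subseteq Y}\hat g_z(Z)^2$. The mean of $\mathbf 1[Z\subseteq Y]\,(2\cdot\mathbf 1[t\in Y]-1)$ is $2^{-|Z|}$ if $t\in Z$, and zero otherwise. Thus, given $z$, the record of $t$ has mean $\mathrm{Inf}_t(z)$. By Proposition 2, the second condition fails with probability at most $2Mn\exp(-m\rho^2/18)\le\delta/3$.

By Lemma 3 and Chebyshev's inequality, a group average in EstimateScores misses $\nu(a)$ by more than $\eta$ with probability at most $1/4$. By Proposition 2, the median of $r$ groups does so with probability at most $e^{-r/8}$. There are $(n+1)^d$ patterns, so the third condition fails with probability at most $\delta/3$.

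Now suppose that A occurs. Every selected turn has influence at least $\rho/3$, whereas
$$\sum_t\mathrm{Inf}_t(z)=\sum_Z|Z|2^{-|Z|}\hat g_z(Z)^2\le\frac12 .$$
Hence each round adds at most $2/\rho$ cells to $K$.

If $z$ exposes a pattern through turns $t_j$, each $t_j$ has influence at least $2^{-d}\tau^2=\rho$ and is selected. So $K$ contains every cell of every heavy pattern. By (3), $\nu(a)-\nu(\pi_K(a))$ is a sum of at most $2^d$ terms $D(a_J)$, each involving a cell outside $K$. None of these $a_J$ is heavy, so the sum has absolute value at most $\eta$. Together with Lemma 2 and the third condition, this bounds the left side of (4) by $3\eta=\varepsilon/2$. □

A move outside $K$ may still matter by changing which moves in $K$ are available. The next lemma shows that enlarging $K$ to $K^+$ accounts for this.

**Lemma 6.** *Suppose that $|K^+|<n/4$, and give each leaf $a$ of $\mathcal T$ a value depending only on $\pi_K(a)$. Then $\mathcal T'$ is well defined, and each of its nodes has the same min-max value in $\mathcal T'$ as in $\mathcal T$.*

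*Proof.* Each player has more than $n/4$ cells outside $K^+$ that are legal at the root. By (L2), at most $d\lambda<n/4$ of them are unavailable at a given node. So every internal node has an available move outside $K^+$.

Consider a node $a=(a_1,\dots,a_k)$ with cell set $S$. A *witness* is a path in $G$, possibly of a single cell, that ends in $K$ and has at most $d-k$ cells outside $S$. A cell is *live* if a witness starts there, and *dead* otherwise. All cells of a witness are live. A witness has at most $d$ cells, so all live cells lie in $K^+$.

The *trace* of the node consists of $k$ and the pairs $(j,a_j)$ with $a_j$ live. It has the following four properties.

(i) *The trace determines the live cells.* Every played cell on a witness appears in the trace. Thus the witnesses are unchanged if $S$ is replaced by the set of cells in the trace.

(ii) *The trace determines which live cells are available.* A played cell adjacent to a live cell is itself live. So no dead played cell is equal or adjacent to a live cell. By (L1) and (L2), the legality of a live cell is determined by the live moves. If the last move is live, its ban is determined in the same way. If the last move is dead, it can ban only a dead cell.

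(iii) *The trace of a child $(a,c)$ is determined by the trace of $a$ and by $c$, and it is the same for all dead $c$.* A witness for $(a,c)$ has at most $d-k-1$ cells outside $S\cup\{c\}$. It is therefore also a witness for $a$, and uses only cells live at $a$. So the live cells of the child form a subset of those of $a$. This subset is determined by $k$ and by those members of $S\cup\{c\}$ that are live at $a$.

(iv) *The trace of a leaf determines $\pi_K(a)$.* Indeed, a played cell of $K$ is a witness by itself.

Every internal node has an available dead move. Hence, by (i)–(iii), its trace determines the set of traces of its children. By (iv) and induction from the leaves, its trace determines its min-max value. Finally, each internal node of $\mathcal T'$ retains a child of every such trace. □

For a sufficiently large absolute constant $C$, put
$$\Phi=\Bigl(\frac{Cd^3\lambda}{\varepsilon}\Bigr)^d\frac1{\varepsilon^4}\ln\frac{2\lambda}{\varepsilon\delta},\qquad Q=\frac{\Phi}{\varepsilon^2}\ln\frac{2n}{\varepsilon\delta}.$$
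Note that $\Phi$ does not depend on $n$.

**Theorem 1.** *For every $\lambda$-local game, with probability at least $1-\delta$,* KernelSearch *satisfies all of the following.*

1. *Its output satisfies $\mu_I\ge\mu^*-\varepsilon$.*
2. *It uses at most $Q$ playouts.*
3. *It uses $O\bigl(dQ\,(n+(5\Phi\lambda^d)^d)\bigr)$ further steps.*

*Proof.* If $w=0$, then $n<840d^3\lambda/\varepsilon$, so the naive method meets both cost bounds. By Proposition 2, all its leaf estimates are within $\varepsilon/2$ with probability at least $1-\delta$. Maxima and minima do not increase a uniform error, so its move is then $\varepsilon$-optimal.

Let $w\ge1$, and suppose that A occurs. Let $\hat\mu$ denote the min-max values in $\mathcal T$ for the leaf values $\hat\nu(\pi_K(a))$. By (4), $|\hat\mu-\mu|\le\varepsilon/2$ at every node. By Lemma 6, or because $\mathcal T'=\mathcal T$, we have $\hat\mu_I=\hat\mu_{\rm root}$. Hence
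$$\mu_I\ge\hat\mu_{\rm root}-\varepsilon/2\ge\mu^*-\varepsilon .$$

We have $\tau^{-1}=2^{O(d)}/\varepsilon$ and $\rho^{-1}=2^{O(d)}/\varepsilon^2$. Therefore
$$M\le\frac{2^{O(d)}b^d}{\varepsilon^2}\ln\frac{2\lambda}{\varepsilon\delta},\qquad m\le\frac{2^{O(d)}}{\varepsilon^4}\ln\frac{2n}{\varepsilon\delta}.$$
Since $b=O(d^3\lambda/\varepsilon)$, this gives $|K|\le2M/\rho\le\Phi$. FindKernel uses $2Mm\le Q/2$ playouts, and EstimateScores also uses at most $Q/2$.

Preparing a script, updating the records and tabulating the counts in $W_a$ take $O(dn)$ steps per playout. Since $|K^+|\le\Phi\lambda^{d-1}$, each node of $\mathcal T'$ has at most $5\Phi\lambda^d$ children, in both cases of line 3. A move outside $K^+$ is found by testing at most $d\lambda+1$ cells from a precomputed list of root-legal cells outside $K^+$. Each leaf value takes $O(dQ)$ steps. Summing these costs gives the third statement. □

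**Corollary 1.** *Fix $d$, $\varepsilon$ and $\delta$. For $\lambda$-local games, the Monte Carlo tree search problem can be solved with $\tilde O(\lambda^d)$ playouts and $\tilde O(\lambda^dn+\lambda^{O(d^2)})$ further steps. For Hex on any graph, Y and all Maker–Breaker games, $O(\log n)$ playouts and $O(n\log n)$ further steps suffice. The same holds for the Go positions of Proposition 1 with $s$ fixed.*

## 4. Lower Bounds

In both constructions $G$ consists of a clique of $\lambda$ cells, called the *arena*, together with isolated cells. There are no bans, and $H=n$. Of two separated words, at most one enters the arena. Conditions (L1) and (L2) will follow at once from this fact.

### 4.1 Number of Playouts

Bounds of the following kind are due to Saks and Wigderson [5] and Santha [6]. We include a short proof of the form we need.

**Lemma 7.** *Suppose that an algorithm evaluates the complete $r$-ary min-max tree of depth $d$ with Boolean leaves, with error probability at most $\delta$. Then on some input it reads at least $(1-2\delta)((r+1)/2)^d$ leaves in expectation.*

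*Proof.* We define a random *marked tree*, in which all leaves have values except one, the mark. At height 0 the only leaf is the mark. At height $k$, take independent marked trees for the $r$ children and choose one child uniformly to keep its mark. Give the other marks the neutral value, which is 0 if the top node is a maximum and 1 if it is a minimum. The value of the tree then equals whatever value the mark receives.

Stop a procedure as soon as it reads the mark, and let $\psi$ be the probability that this happens. We claim that its expected number of reads is at least $\kappa_k\psi$, where $\kappa_k=((r+1)/2)^k$. This is clear for $k=0$.

For the induction step, give all $r$ marks the neutral value and run the procedure to the end. Let $t_i$ be the time at which it first reads the mark of child $i$, or $\infty$ if it never does. Let $h$ be the number of finite $t_i$. Then $\psi=\mathbf E[h]/r$. The expected cost is the average over $i$ of the expected number of reads up to time $t_i$.

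Apply the induction hypothesis to child $j$, simulating the other children and stopping at time $t_i$. It shows that the expected number of reads in child $j$ up to time $t_i$ is at least $\kappa_{k-1}\mathbf P[t_j\le t_i,\ t_j<\infty]$. The number of pairs $(i,j)$ with $t_j\le t_i$ and $t_j<\infty$ is
$$h(h+1)/2+h(r-h)\ge h(r+1)/2 .$$
Summing over $i,j$ and dividing by $r$ proves the claim.

Finally, give the mark a uniformly random value. The error probability is at least $(1-\psi)/2$, so $\psi\ge1-2\delta$. □

**Theorem 2.** *Let $2\le\lambda\le n$, $2\le d\le n$ and $\varepsilon<1/2$. Every algorithm for the Monte Carlo tree search problem on $\lambda$-local games uses at least $(1-2\delta)(\lambda/2)^d$ playouts in expectation on some game. This holds even if it chooses all moves of its playouts.*

*Proof.* All moves are always legal, and the position is the list of arena moves. Label the arena cells $0,\dots,\lambda-1$. Let $\xi$ be a Boolean input of the $(\lambda-1)$-ary min-max tree of depth $d$ with a maximum at the root.

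If the first arena move is $(1,0)$, the outcome is $1/2$. Otherwise, call $j\le d$ *faulty* if the $j$th arena move is missing, uses cell 0, or is not made by the player of turn $j$. If some index is faulty, the player of turn $j$ loses, for the least faulty $j$. If none is, the first $d$ arena moves name a leaf, and the outcome is the value of $\xi$ there.

Suppose that all moves so far have used nonzero arena cells. Except at turn 1, playing cell 0 loses. Playing outside the arena before turn $d$ also loses, because the other player can reply inside it. Playing outside at turn $d$ gives a mixture of a loss and the leaf values that the mover could have chosen directly. So these alternatives never help.

By induction, the first moves $1,\dots,\lambda-1$ have the values of the corresponding subtrees of $\xi$. Cell 0 has score $1/2$, and all other first moves have score 0. Thus an $\varepsilon$-optimal move is cell 0 exactly when $\xi$ has value 0. A playout reads at most one leaf of $\xi$, so Lemma 7 applies with $r=\lambda-1$. □

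**Remark 1.** Theorem 1 fails for general leaf scores. Let all moves be legal, and let the position be the set of cells played by player 1. This game is 1-local. Score a leaf by whether this set equals a hidden, uniformly random set of $k=\lceil d/2\rceil$ cells. The optimal first moves are the members of the hidden set. An algorithm making $q$ evaluations finds one with probability at most $q/\binom nk+k/n$.

### 4.2 Running Time

The randomized Exponential Time Hypothesis states that 3-SAT has no bounded-error randomized algorithm running in time subexponential in the number of variables.

Chen et al. [23] showed that 3-SAT has a subexponential algorithm if, for some computable $\phi$, one can decide in time $\phi(k)N^{o(k)}$ whether an $N$-vertex graph has a dominating set of size at most $k$. Their reduction is deterministic, so it also applies to randomized algorithms.

**Theorem 3.** *Assume the randomized Exponential Time Hypothesis, and let $\varepsilon=\delta=1/3$. For no computable $\phi$ can the Monte Carlo tree search problem on $\lambda$-local games be solved in time $\phi(d)\lambda^{o(d^2)}n^{O(1)}$. This holds even for games whose rules and outcomes are computable in polynomial time.*

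*Proof.* Take a graph with $N$ vertices and an integer $k\le N$. Put
$$r=\lceil N^{1/k}\rceil,\qquad\lambda=8r,\qquad n=N+2\lambda+6k .$$
Call $r$ of the arena cells *digits*, and give each vertex a distinct name of $k$ digits. The cells outside the arena are the vertices and some padding cells.

We define a game for each vertex set $U$ and each $1\le l\le k$. The position records the list of arena moves and a set of *marked* vertices, initially $U$. A move of player 1 on a vertex marks it. Other moves outside the arena have no effect. Player 1 may not play in the arena while it is empty, and all other moves are legal. This game is $\lambda$-local.

Among the indices $1,\dots,4k$, the odd ones belong to player 2 and the even ones to player 1. Index $j$ is *faulty* if the $j$th arena move is missing, is not a digit, or is not made by the owner of $j$. The owner of the least faulty index loses.

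If no index is faulty, consider the first $4k$ arena moves. Let $v$ be the first $k$ digits of player 2, and let $u$ be the last $k$ digits of player 1. Player 1 wins if $v$ names no vertex, or if $u$ names a marked vertex equal or adjacent to $v$ in the given graph. Otherwise player 1 loses.

Set $d=2l-1+4k$, so that player 1 moves at turn $d$. Call a first move *good* if the marked set after it extends to a dominating set with at most $l-1$ more vertices.

*A good move has score at least $7/8$.* Fix such a dominating set. Whenever the arena holds an odd number of moves below $4k$, player 1 replies with a digit. His last $k$ digits name a member of the dominating set that dominates $v$, if $v$ names a vertex. At his other turns he plays outside the arena and marks the missing members. There are at least $l-1$ such turns after the first.

At the resulting leaf, either player 1 is certain to win or the next arena index belongs to player 2. In the latter case the next arena move, if there is one, is uniform on the arena. That index is then faulty with probability at least $7/8$.

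*Any other first move has score at most $1/2$.* Player 2 plays padding cells before turn $2l$, which keeps the arena closed to player 1. At turn $2l$ some vertex $v$ is not dominated by the marked set. From then on player 2 plays a digit at every turn, beginning with the name of $v$. Consider the first later turn, if any, at which player 1 does not play a digit.

- If he plays another arena cell, he loses.
- If he plays outside the arena before turn $d$, the next digit of player 2 makes his index faulty, and he loses.
- If he plays outside at turn $d$, he wins only if the next arena move is a digit. This has probability at most $1/8$.

If he plays digits throughout, he marks nothing new. He then wins only if the random continuation marks the single vertex named by $u$. He has at most $n/2$ remaining turns, each hitting that cell with probability $1/n$. So he wins with probability at most $1/2$.

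Since $7/8-1/2>\varepsilon$, the assumed algorithm returns a good move with probability at least $2/3$ whenever one exists. Start with $U=\emptyset$ and run it for $l=k,k-1,\dots,1$, adding each returned vertex to $U$. If there is a dominating set of size at most $k$, the final $U$ is one with probability at least $(2/3)^k$. This can be verified, so $O((3/2)^k)$ repetitions decide the instance with bounded error.

In all calls, $4k<d<6k$, $n=O(N)$ and $\lambda\le16N^{1/k}$. The total time is therefore $\phi'(k)N^{o(k)}$ for a computable $\phi'$. By [23], this contradicts the hypothesis. □

## 5. Conclusion

When the rules are local and the leaves are scored by random playouts, the number of legal moves enters the number of playouts only logarithmically, and the remaining work almost linearly. At fixed depth and precision, the worst-case number of playouts is $\lambda^d$ up to logarithmic factors. Under the randomized Exponential Time Hypothesis, the best exponent of $\lambda$ in a running time of the form $\phi(d)\lambda^{e(d)}n^{O(1)}$ is $e(d)=\Theta(d^2)$.

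These results are asymptotic. Our constants give no improvement on a $19\times19$ board, and we report no experiments. The superko rule, and games such as Gomoku that are won by whoever first completes a pattern anywhere, are not local with small $\lambda$. We also do not know whether the factor $\varepsilon^{-d}$ in the number of playouts can be replaced by a fixed power of $1/\varepsilon$.
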